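# The Space Cost of Reducing Adaptive Regret to Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Seshadhri turn any learner with regret $R$ on exp-concave losses into one with adaptive regret $R+O(\log T)$, using $T$ copies of it, or $O(R\log T+\log^2T)$, using $O(\log T)$ copies. We show that both general reductions are essentially optimal in space. We construct high-dimensional portfolio problems, with prescribed sets of admissible loss sequences, on which regret $R$ is attainable from every starting time in polylogarithmic space $V$.

On one of them $R=\Theta(\log T)$, yet every deterministic algorithm with space $O(V\log T)$ has adaptive regret $\Omega(\log^2T)$. On another, the best adaptive regret with $T^\gamma$ bits is $(\lceil1/\gamma\rceil+o(1))R$, with or without randomization, whenever $1/\gamma>1$ is not an integer.

The lower bounds hold for arbitrary algorithms, with no black-box assumption. When the benchmark is the best single asset, all sequences from our loss family can be admitted.

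## 1 Introduction

An online algorithm has low regret if it competes with the best fixed decision for the whole game. It has low *adaptive regret* if it does so on every interval of time. Hazan and Seshadhri [HS07] introduced the second notion and reduced it to the first. Their method, Follow-the-Leading-History (FLH), starts a copy of a low regret algorithm in each round and combines the copies by multiplicative weights.

The reduction comes in two versions. FLH1 keeps every copy and, for exp-concave losses, adds only $O(\log T)$ to the regret. FLH2 keeps $O(\log T)$ copies and multiplies the regret by $\log T$. Later pruning rules interpolate between the two. One might hope to avoid this tradeoff by pruning according to the data, or by merging and compressing the states of the copies.

The following example suggests an obstacle. Many assets enjoy a winning streak, one after another, and each performs badly until its streak begins. At the end, one of the streaks is repeated. A learner judged from a known starting time needs to remember only the first winner it sees, because all later winners are already far behind. An adaptive learner is judged from all starting times, so it must remember every winner or pay twice for one of them.

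In this paper we iterate this example and determine the worst-case tradeoff between space overhead and adaptive regret.

### 1.1 Our Results

The horizon $T\ge2$ is known. We write $\log$ for the base 2 logarithm and put $\lambda=\lceil\log T\rceil$. In round $t$ the player chooses $x_t$ in a convex set $K$ and then sees a loss function $f_t$. The regret on an interval $[r,s]$ is
$$\sum_{t=r}^sf_t(x_t)-\min_{x\in K}\sum_{t=r}^sf_t(x),$$
and the adaptive regret is its maximum over intervals.

A loss $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. In a *portfolio problem*, $K$ is the simplex over a set of assets and $f_t(x)=-\ln(\rho_t\cdot x)$, where $\rho_t$ is a vector of price relatives. These losses are 1-exp-concave.

A deterministic algorithm has *space* $S$ if it carries a state of $S$ bits between rounds. Its decision is an arbitrary function of $t$ and the state. Its next state is an arbitrary function of $t$, the state and $f_t$. A randomized algorithm is a distribution over deterministic ones, so it is not charged for storing random bits.

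**Definition 1.** *A problem consists of a convex set $K$ and a set of admissible loss sequences, each of length at most $T$. It is $(R,V)$-learnable if for every $r$ there is a deterministic algorithm $E^r$ with space $V$ that starts in round $r$ and has regret at most $R$ on $[r,s]$, for every admissible sequence and every $s$.*

This is the hypothesis under which FLH is analyzed [HS07, Lemma 7], with space in place of running time. The tradeoff is governed by
$$\mu(k,T)=\min\Big\{m\ge1:\binom{k+m}{m}>T\Big\}.$$
The estimates $(1+k/m)^m\le\binom{k+m}m\le(e(1+k/m))^m$ give
$$\mu(k,T)=\Theta\Big(\frac{\log T}{\log(2+k/\log T)}\Big)\qquad\text{for }\log T\le k\le T.\tag{1}$$

Our first lower bound is for deterministic algorithms.

**Theorem 2.** *Let $n$ be a multiple of 4 with $64\log T\le n\le T$, and put $R=2n$ and $V=3n$. There is an $(R,V)$-learnable portfolio problem, with price relatives in $[\frac12,\frac32]$, with the following property. For every integer $k\ge1$, every deterministic algorithm with space $kV$ has, on some admissible sequence, adaptive regret at least*
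$$\frac R{20}\,\mu\big(48k,\lfloor\sqrt{T/n}\rfloor\big).$$

The second allows randomization and gives the leading constant. For an integer $S\ge1$ put
$$\nu(S)=1+\Big\lfloor\frac{\log(T/(4\lambda^5))}{\log(S\lambda^4)}\Big\rfloor .$$

**Theorem 3.** *For all large $T$ there are two $(R,V)$-learnable portfolio problems such that every randomized algorithm with space $S$ has, on some fixed admissible sequence and fixed interval, expected regret at least*

1. *$\Omega(\nu(S)R)$ on the first, where $R,V=\Theta(\log T)$ and price relatives lie in $[\frac12,\frac32]$;*
2. *$(1-O(1/\lambda))\,\nu(S)R$ on the second, where $R,V=\Theta(\log^2T)$ and price relatives lie in $[1/\lambda,2]$.*

For the upper bound we use FLH with a different pruning rule.

**Theorem 4.** *For every $(R,V)$-learnable problem with $\alpha$-exp-concave losses and every integer $1\le k\le T$, there is a deterministic algorithm with space $k(V+O(\log T))$ and adaptive regret at most*
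$$\mu(k,T)\Big(R+\frac{2\ln T+1}{\alpha}\Big).$$
*It runs at most $k$ of the algorithms $E^r$ in each round.*

The lower bounds concern space. They limit running time only for algorithms that, like FLH, go through their whole state in every round. Also, the hard problems have more than $T^2$ assets. They rule out better general reductions, but not better algorithms for a particular loss class in fixed dimension.

### 1.2 Techniques

Each asset has a *label* and an $n$-bit *name*. A round tests one bit of the names under one label. It penalizes all larger labels and leaves smaller labels alone. From a fixed starting time only the smallest label seen matters, so a learner needs to store one name. Different starting times have different smallest labels. The same feature makes the minimum expensive to maintain over a sliding window [DGIM02].

To force regret of order $mR$, we make the algorithm pay for the same name $m$ times and hide these occasions among decoys. The difficulty is that the decoys vastly outnumber the payments. Even a tiny profit on each decoy would cancel the regret.

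Against deterministic algorithms, an extremal argument and the Sauer–Shelah lemma produce a sequence on which the algorithm never profits in any round. The binomial coefficient counts the possible stages of this argument. Against randomized algorithms, the decoys are pure noise, and we plant the repeated name along a random path in a tree. Each level of the tree is handled by the standard information argument for the index problem in one-way communication (see [KNR99] for that problem).

### 1.3 Relation to previous work

The closest results are upper bounds. György, Linder and Lugosi [GLL12] and Zhang, Yang, Jin and Zhou [ZYJZ18] interpolate between FLH1 and FLH2. The latter keep $O(b\log T/\log b)$ copies and lose a factor $O(\log_bT)$. Gokcesu and Gokcesu [GG21] study the range of subpolynomial overhead. For $k\ge\log T$, the order of the bound in Theorem 4 is therefore known. Its schedule uses the recursion behind the binomial transforms of Bentley and Saxe [BS80] and Griewank's checkpointing [Gri92]. Our contribution is the lower bounds.

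Lu and Hazan [LH22] use $O(\varepsilon^{-1}\log\log T)$ copies at the price of a polynomial factor in the regret. They also prove a limitation of the recursive inequality used to analyze such schemes. That limitation does not apply to arbitrary algorithms.

Space lower bounds for the experts problem [SWXZ22, PZ23, PR23] concern ordinary regret, which is cheap in our problems. Braverman et al. [BGW+26] obtain interval regret $\tilde O(\sqrt{N|I|})$ for $N$ experts in polylogarithmic space, far from the logarithmic regret studied here. We know of no earlier lower bound that matches the FLH tradeoff for arbitrary space-bounded algorithms.

## 2 Applications

Corollary 5 and Theorem 6 are proved in Appendix B.

**Logarithmic overhead.** Take $n=\Theta(\log T)$ in Theorem 2. Then $R=\Theta(\log T)$, and every deterministic algorithm with space $O(V\log T)$ has adaptive regret $\Omega(\log^2T)$. This is the bound that FLH2 attains. By (1), Theorems 2 and 4 agree up to constant factors for every overhead $k$ between $\log T$ and $T$. With constant overhead, the lower bound is $T^{\Omega(1)}$.

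By Theorem 3(1), even randomized algorithms need space $T^{\Omega(1)}$ to reach adaptive regret $O(\log T)$. That bound matches Theorem 4 for $(\log T)^{1+\varepsilon}\le k\le T$, for fixed $\varepsilon>0$. At $k=\Theta(\log T)$ it gives $\Omega(\log^2T/\log\log T)$. We leave open whether randomization can save this last factor of $\log\log T$.

**Large overhead.** For larger space we obtain the leading constant.

**Corollary 5.** *In the second problem of Theorem 3, let $A(S)$ be the best worst-case expected adaptive regret with space $S$. The following hold whether or not randomization is allowed.*

1. *If $S=\lfloor T^\gamma\rfloor$ for a fixed $\gamma\in(0,1)$ with $1/\gamma$ not an integer, then $A(S)=(\lceil1/\gamma\rceil+o(1))R$.*
2. *If $(\log T)^{\omega(1)}\le S\le T^{o(1)}$, then $A(S)=(1+o(1))R\log T/\log S$.*
3. *If $S\le T/(4\lambda^9)$, then $A(S)\ge(2-o(1))R$.*

On this problem FLH1 achieves $(1+o(1))R$. By part 3, its linear overhead is necessary, up to polylogarithmic factors, even for adaptive regret $1.99R$.

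**General convex losses.** For bounded convex losses, FLH2 guarantees $R\log T+O(\sqrt T\log^2T)$. The losses in Theorem 2 are bounded and convex, and for $n=\Theta(T^{2/3})$ the first term dominates. So no deterministic general reduction with space overhead $O(\log T)$ can replace that term by $o(R\log T)$.

**Tracking the best expert.** We restrict the loss sequences only in order to control the best *mixture* of assets. In the expert setting [HW98, GLL12] the benchmark is the best single asset, and we can drop the restriction.

**Theorem 6.** *Measure regret against single assets, and allow price relatives in $\{0,1,2\}$. For every $n$ there is a finite family of portfolio losses such that the problem admitting all sequences from the family is $(R,V)$-learnable, with $R=n\ln2+\ln(T^2+1)$ and $V=2n+3\lambda+2$. Theorem 4 applies to it, and the following lower bounds hold.*

1. *For $n$ and $k$ as in Theorem 2, deterministic algorithms with space $kV$ have worst-case adaptive regret at least $\frac R5\,\mu(48k,\lfloor T/n\rfloor)$.*
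2. *For $n=\lambda^2$ and large $T$, randomized algorithms with space $S$ have worst-case expected adaptive regret at least $(1-O(1/\lambda))\,\nu(S)R$.*

*Both bounds also hold for the regret over the whole sequence against strategies that switch assets at most once.*

## 3 The market

In this section we construct the problems and show that ordinary regret is cheap in them.

### 3.1 Bets

The set of assets is $U=\{0,1,\dots,T^2\}\times\{\pm1\}^n$. Asset $(p,z)$ has label $p$ and name $z$. A *bet* is a triple $(i,j,y)$ with label $i\in[T^2]$, coordinate $j\in[n]$ and sign $y\in\{\pm1\}$. Its gain vector is
$$g(p,z)=\begin{cases}0&p<i,\\ y\,z(j)&p=i,\\ -1&p>i.\end{cases}$$
For a parameter $\delta\in(0,1]$, a round with gain vector $g$ has price relatives $\rho=1+\delta g$. Its loss is
$$f(x)=-\ln(1+\delta\,g\cdot x)\ \ge\ -\delta\,g\cdot x.\tag{2}$$

Assets with label 0 always have gain 0, and we call them *cash*. The gain vectors $g_+$ and $g_-$ of the bets $(i,j,+1)$ and $(i,j,-1)$ satisfy
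$$g_+\cdot x+g_-\cdot x\le0\qquad\text{for all }x\in K.\tag{3}$$

Our base learner is the buy-and-hold strategy of the market with $\delta=1$, that is, the Bayesian mixture. We use it for every $\delta$.

> **Algorithm 1 (BH)**
> 1. Start with $W(u)=1$ for all $u\in U$.
> 2. In round $t$, play $x_t=W/\sum_uW(u)$.
> 3. After seeing $g_t$, multiply each $W(u)$ by $1+g_t(u)$.

The products telescope: over the rounds played so far,
$$\prod_t(1+g_t\cdot x_t)=\frac1{|U|}\sum_uW(u).\tag{4}$$

**Claim 7.** *On any sequence of at most $T$ bets, BH needs space $2n+3\lambda+2$. If $\delta=1$, its regret against every single asset is at most $\ln|U|$.*

*Proof.* Store the smallest label $i$ seen, the number $c$ of bets with that label, and, for each coordinate, the set of signs seen in those bets. This determines $W$. Indeed, $W(p,z)$ is 1 for $p<i$ and 0 for $p>i$. For $p=i$ it is $2^c$ if $z$ agrees with all the stored signs, and 0 otherwise. The regret bound follows from (4) by keeping one term of the sum. □

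### 3.2 Write-offs

A mixture of assets can beat every single asset. We prevent this by repeating the penalties.

Cut a sequence of bets into *groups* of $q$ bets. After each group insert $P$ *write-off* rounds. In these rounds an asset has gain $-1$ if it had gain $-1$ in some bet of the group, and gain 0 otherwise. No portfolio has positive gain in a write-off.

The problem $\Pi(n,\delta,q,P)$ admits all sequences of this form that have at most $T$ rounds and in which no label occurs in more than $P$ bets.

**Lemma 8.** *For $\delta<1$, the problem $\Pi(n,\delta,q,P)$ is $(R_0,\,2n+3\lambda+2)$-learnable, where*
$$R_0=n\ln2+\ln(T^2+1)+2q\ln\frac{1+\delta}{1-\delta}.$$

The lemma follows from a statement about complete groups.

**Claim 9.** *Let $I$ be an interval of an admissible sequence, made up of complete groups together with all their write-offs. Started at the beginning of $I$, BH has regret at most $\ln|U|$ on $I$ against every $x\in K$.*

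*Proof.* Let $i$ be the smallest label of a bet in $I$. Call an asset a *survivor* if it never has gain $-1$ in $I$. Let $u^*$ be a survivor with label $i$ if there is one, and cash otherwise.

We first show that $u^*$ is the best point of $K$. Survivors with label below $i$ always gain 0. Survivors with label $i$ gain 1 in the bets with label $i$, and 0 otherwise. There are no other survivors, so $\rho_t(u)\le\rho_t(u^*)$ for every survivor $u$ and every $t\in I$.

If $u$ is not a survivor, then $\rho_t(u)/\rho_t(u^*)=1-\delta$ in at least $P$ write-offs. The ratio exceeds 1 in at most $P$ rounds, and never exceeds $1+\delta$. Hence $\sum_{t\in I}(\rho_t(u)/\rho_t(u^*)-1)\le0$ for every asset $u$. Since $\ln a\le a-1$, every $x\in K$ satisfies
$$\sum_{t\in I}\ln\frac{\rho_t\cdot x}{\rho_t(u^*)}\le\sum_ux(u)\sum_{t\in I}\Big(\frac{\rho_t(u)}{\rho_t(u^*)}-1\Big)\le0 .$$

Next we compare BH with $u^*$. Write-offs affect only assets of weight zero, so they leave $W$ unchanged and cost BH nothing. Put
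$$\beta_t=1+g_t\cdot x_t,\qquad\beta_t^*=1+g_t(u^*)\in\{1,2\},\qquad\phi(\beta)=\ln(1-\delta+\delta\beta).$$
The regret is $\sum_t(\phi(\beta_t^*)-\phi(\beta_t))$, and (4) gives $\sum_t\ln(\beta_t^*/\beta_t)\le\ln|U|$. It suffices to bound the first sum by the second.

Let $\tau$ be the first bet with label $i$ if $u^*$ has label $i$, and the last round of $I$ if $u^*$ is cash. By (4), $\prod_{t\le\tau}\beta_t$ equals $(i+1)/(T^2+1)$ in the first case and $i/(T^2+1)$ in the second. Both are at most 1. Concavity of the logarithm now gives
$$\sum_{t\le\tau}\phi(\beta_t)\ge\delta\sum_{t\le\tau}\ln\beta_t\ge\sum_{t\le\tau}\ln\beta_t .$$
Also $\phi(\beta_t^*)\le\ln\beta_t^*$. This settles the rounds up to $\tau$.

For $t>\tau$, BH has no weight on labels above $i$, so either $\beta_t=\beta_t^*=1$ or $\beta_t\le2=\beta_t^*$. The function $\ln\beta-\phi(\beta)$ is nondecreasing, so $\phi(\beta_t^*)-\phi(\beta_t)\le\ln(\beta_t^*/\beta_t)$ in each of these rounds. □

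*Proof.* (Lemma 8) The algorithm $E^r$ holds cash until a group begins, and then runs BH. Write-offs do not change $W$, so Claim 7 bounds the space.

Split $[r,s]$ into the rounds spent in cash, an interval as in Claim 9, and an incomplete final period. The first and last parts contain at most $q$ bets each, and each bet contributes at most $\ln\frac{1+\delta}{1-\delta}$ to the regret. In their write-offs, $E^r$ has loss zero and every comparator has nonnegative loss. The middle part contributes at most $\ln|U|=n\ln2+\ln(T^2+1)$. □

## 4 A lower bound via shattering

In this section $\ell=n/4$. A *block* consists of $\ell$ bets with a common label, followed by their $P\ge0$ write-offs. A *history* is a sequence of blocks. For a fixed deterministic algorithm, a history is *barren* if $g_t\cdot x_t\le0$ in all its rounds.

**Lemma 10.** *Let $n\ge64\log T$ be a multiple of 4, and fix a deterministic algorithm with space $S$. Let $h\ge16S/n$ and $m$ be positive integers, and suppose that $N=\binom{h+m-1}{h}$ blocks fit in $T$ rounds. Then there are a barren history of at most $N$ blocks, a round $r$ and an asset $u$ such that, from round $r$ on, $u$ has gain 1 in $m\ell$ rounds and gain 0 in all others.*

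*Proof.* By (3), the sign of any bet can be chosen so that the algorithm's gain is at most zero. For $m=1$, do this in a single block on $\ell$ distinct coordinates, and let $u$ match the signs. Now let $m\ge2$, so that $h<N\le T$, and suppose that the lemma fails.

A *naming* $z$ assigns a name $z_i\in\{\pm1\}^n$ to each label $i\in[T^2]$. A history *agrees* with $z$ if each of its bets $(i,j,y)$ has $y=z_i(j)$. A label $i$ is *alive* if no block with label $i$ is followed, at any later time, by a block with a smaller label. In particular, unused labels are alive.

Suppose a history agrees with $z$ and the label $i$ is alive and used. From the first block with label $i$ on, the asset $(i,z_i)$ gains 1 in the bets with label $i$ and 0 in all other rounds. Since the lemma fails, we have:

> $(*)$ In a barren history of at most $N$ blocks that agrees with a naming, no alive label is used in exactly $m$ blocks.

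Let $\mathcal C$ be the set of nonincreasing vectors in $\{0,\dots,m-1\}^h$. It has $N$ elements, which we rank lexicographically from 0 to $N-1$. A *witness* for a naming $z$ and a vector $c\in\mathcal C$ consists of

- a barren history that agrees with $z$, has $b\le\operatorname{rank}(c)$ blocks, and uses no label above $h(b+1)$;
- alive labels $i_1<\dots<i_h\le h(b+1)$, where $i_a$ is used in exactly $c_a$ blocks.

All these labels are at most $hN\le T^2$. The empty history with labels $1,\dots,h$ is a witness for $c=0$ and any $z$. For each $z$, fix a witness whose vector $c$ has the largest possible rank.

The *type* of $z$ consists of $c$, $b$, the labels $i_1,\dots,i_h$, and the algorithm's state at the end of the history. The number of types is at most
$$T^2\cdot T^{2h}\cdot2^S\le T^{4h}2^S\le2^{hn/8}.$$
So some type is shared by a set $Z$ containing at least a $2^{-hn/8}$ fraction of all namings.

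Put $Z_a=\{z_{i_a}:z\in Z\}$. The fraction of namings in $Z$ is at most $\prod_{a=1}^h(|Z_a|/2^n)$. Thus some index $a$ satisfies
$$|Z_a|\ge2^{7n/8}>\sum_{j<\ell}\binom nj,$$
where the last step uses the fact that the binary entropy of $1/4$ is below $0.82$. The Sauer–Shelah lemma [Sau72, She72] states that a subset of $\{\pm1\}^n$ with more than $\sum_{j<\ell}\binom nj$ elements takes all $2^\ell$ sign patterns on some set $J$ of $\ell$ coordinates. Fix such a set $J$ for $Z_a$.

All the witnesses fixed for $Z$ end at the same time and in the same state. From that state, run the algorithm on a block with label $i_a$ and coordinates $J$. Choose each sign by (3), so that the algorithm never has positive gain. By the choice of $J$, there is a naming $z\in Z$ such that $z_{i_a}$ matches all the chosen signs.

Append this block to the witness of $z$. The new history is barren, agrees with $z$, and has $b+1\le N$ blocks. The labels $i_1,\dots,i_a$ are still alive, and $i_a$ is now used $c_a+1$ times. By $(*)$, $c_a+1\le m-1$.

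Let $a'$ be the least index with $c_{a'}=c_a$. Take the labels $i_1,\dots,i_{a'-1},i_a$, followed by the $h-a'$ unused labels $h(b+1)+1,\dots,h(b+1)+h-a'$. They are increasing, alive and at most $h(b+2)$. Their counts form the vector
$$c'=(c_1,\dots,c_{a'-1},\,c_a+1,\,0,\dots,0).$$
This vector lies in $\mathcal C$, and $\operatorname{rank}(c')\ge\operatorname{rank}(c)+1\ge b+1$. We have built a witness for $z$ and $c'$, contradicting the maximality of $c$. □

*Proof.* (Theorem 2) Put $M=\lfloor\sqrt{T/n}\rfloor$ and take the problem $\Pi(n,\frac12,\ell,M\ell)$. Since $n\ge64\log T$, Lemma 8 shows that it is $(2n,3n)$-learnable. A history of at most $M$ blocks has at most $M\ell$ bets and at most $M(M+1)\ell\le T$ rounds, so it is admissible.

Apply Lemma 10 with $S=3kn$, $h=48k$ and $m=\mu(h,M)$. The definition of $\mu$ gives $N\le M$. By (2), the algorithm has nonnegative loss in every round of the resulting history. Its regret against $u$ from round $r$ on is therefore at least $m\ell\ln\frac32\ge mR/20$. □

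## 5 Allowing randomization

An oblivious adversary cannot choose signs against the algorithm's actual decisions, so we choose them at random. In this section a block consists of the $n$ bets $(i,j,Y(j))$, $j=1,\dots,n$, for a label $i$ and a string $Y\in\{\pm1\}^n$. Each bet is followed by its own $P\ge0$ write-offs.

**Lemma 11.** *Let $\varepsilon>0$, and let $m\ge1$ and $B\ge2$ be integers with $B\ge Sm^2/\varepsilon^2$ and $2B^{m-1}n(P+1)\le T$. There is a distribution over a sequence of blocks, a round $r$ and an asset $u$ with the following properties.*

1. *The sequence has at most $T$ rounds, and no label is used in more than $m$ blocks.*
2. *From round $r$ on, $u$ has gain 1 in $mn$ rounds and gain 0 in all others.*
3. *Every algorithm with space $S$ satisfies $\mathrm E\sum_{t<r}g_t\cdot x_t\le0$ and $\mathrm E\sum_{t\ge r}g_t\cdot x_t\le\varepsilon mn$.*

Take the complete $B$-ary tree with $m$ levels, and label its leaves $1,\dots,B^{m-1}$ from left to right. Each internal node independently chooses a uniformly random child and inherits its label. Let $\Lambda$ denote all these choices. Following them from the root gives the *spine* $v_m,\dots,v_1$, where $v_m$ is the root and $v_1$ is a leaf.

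List the nodes in post-order. For each node $v$, output a block with the label of $v$ and a string $Y_v$. We use two distributions of the strings.

- Under $\mathcal Q$, all strings are uniform and independent, given $\Lambda$.
- Under $\mathcal D$, the same holds except that the nodes of the spine share one uniform string.

Fix a deterministic algorithm with space $S$. Let $\sigma(v)$ be its state just before the block of $v$, and put
$$X_d=(\Lambda,\ \sigma(v_d),\ Y_{v_d}).$$

**Claim 12.** *The laws of $X_d$ under $\mathcal D$ and $\mathcal Q$ are at total variation distance at most $(d-1)\varepsilon/m$.*

*Proof.* For $d=1$ the laws are equal. For the induction step, put
$$X'=(\Lambda,\ \sigma(v_{d+1}),\ Y_{v_d}).$$
The blocks strictly between $v_d$ and $v_{d+1}$ are off the spine. Under both distributions, therefore, $X'$ arises from $X_d$ by the same random map: run the algorithm on the block of $v_d$ and then on blocks with fresh uniform strings. So the two laws of $X'$ are at distance at most $(d-1)\varepsilon/m$.

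Under $\mathcal D$ we have $X'=X_{d+1}$. It remains to show that under $\mathcal Q$ the laws of $X'$ and $X_{d+1}$ are at distance at most $\varepsilon/m$. Under $\mathcal Q$, the law of $X_{d+1}$ is the product of the law of $(\Lambda,\sigma(v_{d+1}))$ with the uniform law. Also, $Y_{v_d}$ is uniform and independent of $\Lambda$. By Pinsker's inequality the distance is at most $\sqrt{\mathcal I/2}$, where
$$\mathcal I=I_{\mathcal Q}\big(Y_{v_d};\,\sigma(v_{d+1})\mid\Lambda\big)$$
is measured in nats.

For a node $v$ with a child $w$, let $\iota(v,w)$ be the mutual information between $Y_w$ and $\sigma(v)$ under $\mathcal Q$, for a given value of $\Lambda$. The children's strings are independent, so
$$\sum_w\iota(v,w)\le S\ln2.$$

The numbers $\iota(v,w)$ depend only on the choices made at nodes listed before $v$. Whether $v_{d+1}=v$ depends only on the choices at proper ancestors of $v$, which are listed after it. The choice at $v$ is uniform and independent of both sets of choices. Consequently
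$$\mathcal I=\sum_v\Pr[v_{d+1}=v]\cdot\mathrm E\Big[\frac1B\sum_w\iota(v,w)\Big]\le\frac SB\le\frac{\varepsilon^2}{m^2},$$
which completes the induction. □

*Proof.* (Lemma 11) Use $\mathcal D$. The tree has at most $2B^{m-1}$ nodes, and a leaf's label is used only by that leaf and its ancestors. This gives property 1.

Let $r$ be the first round of the block of $v_1$. Let $u$ have the label and the string of the spine. A node listed after $v_1$ either belongs to the spine or has all its leaves to the right of $v_1$. In the latter case its label exceeds that of $u$. This gives property 2.

For property 3 we may assume, by averaging, that the algorithm is deterministic. Write-offs never give positive gain. Given $\Lambda$, which determines $r$, the sign of a bet off the spine is uniform and independent of the past. By (3), its expected gain is at most zero.

The total gain in the bets of $v_d$ is a function of $X_d$ with values in $[-n,n]$. Under $\mathcal Q$ its mean is at most zero, again by (3). By Claim 12, its mean under $\mathcal D$ is at most $2n(d-1)\varepsilon/m$. The sum over $d=1,\dots,m$ is at most $\varepsilon mn$. □

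*Proof.* (Theorem 3) Take the problem $\Pi(n,\delta,1,\lambda n)$, where $n\le\lambda^2$. Apply Lemma 11 with $\varepsilon=1/\lambda$, $B=S\lambda^4$ and $m=\nu(S)$. For large $T$ we have $1\le m\le\lambda$, so $B\ge Sm^2/\varepsilon^2$. Moreover,
$$2B^{m-1}n(P+1)\le2\cdot\frac T{4\lambda^5}\cdot\lambda^2\cdot2\lambda^3=T.$$
Each label occurs in at most $mn\le P$ bets, so the sequences are admissible.

By (2), the expected regret against $u$ from round $r$ on is at least
$$mn\big(\ln(1+\delta)-1/\lambda\big).\tag{5}$$
Hence some fixed sequence, round and asset give at least this much in expectation over the algorithm's randomness.

For part 1, take $n=\lambda$ and $\delta=\frac12$. Lemma 8 gives $R,V=\Theta(\lambda)$, and (5) is $\Omega(mR)$.

For part 2, take $n=\lambda^2$ and $\delta=1-1/\lambda$. Lemma 8 gives $R=\lambda^2\ln2+O(\lambda)$ and $V=\Theta(\lambda^2)$, and (5) is $(1-O(1/\lambda))mR$. □

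## A The matching reduction

We give each algorithm $E^r$ a *lifetime* $[r,e(r)]$. Put $L(k,m)=\binom{k+m}m-1$.

**Claim 13.** *The rounds $1,\dots,L(k,m)$ can be given lifetimes within $[1,L(k,m)]$ so that each round lies in at most $k$ lifetimes, and each suffix is a disjoint union of at most $m$ lifetimes.*

*Proof.* If $k=0$ or $m=0$ there are no rounds. Otherwise
$$L(k,m)=L(k,m-1)+1+L(k-1,m).$$
Use the $(k,m-1)$ schedule on the first $L(k,m-1)$ rounds. Let the lifetime of the next round extend to the end. Use the $(k-1,m)$ schedule on the remaining rounds.

The long lifetime adds one to the load of the rounds it contains. It also completes any suffix that starts before it, using one more piece. Both properties follow by induction. □

*Proof.* (Theorem 4) Use this schedule with $m=\mu(k,T)$, so that $L(k,m)\ge T$. We combine the live algorithms as in [HS07], with rounded weights. Let $x_t^{(r)}$ be the decision of $E^r$. Sums below range over the live algorithms.

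> **Algorithm 2 (binomial FLH), round $t$**
> 1. Start $E^t$ with weight $w_t^{(t)}=T^{-2}$.
> 2. Play $x_t=\sum_rw_t^{(r)}x_t^{(r)}\big/\sum_rw_t^{(r)}$.
> 3. Let $\hat p_t$ be the probability vector proportional to $w_t^{(r)}e^{-\alpha f_t(x_t^{(r)})}$.
> 4. Discard every $E^r$ with $e(r)=t$. For the others, let $w_{t+1}^{(r)}$ be $(1-1/T)\hat p_t^{(r)}$, rounded up to a multiple of $T^{-2}$.

Each weight takes $O(\log T)$ bits, which gives the space bound. The weights sum to at most $1-1/T+k/T^2\le1$. By exp-concavity, every live $E^r$ therefore satisfies
$$e^{-\alpha f_t(x_t)}\ge\sum_jw_t^{(j)}e^{-\alpha f_t(x_t^{(j)})}=\frac{w_t^{(r)}}{\hat p_t^{(r)}}\,e^{-\alpha f_t(x_t^{(r)})}.$$

Take logarithms and sum over $[r,s]$, where $s\le e(r)$. Since $\hat p_t^{(r)}\le\frac T{T-1}w_{t+1}^{(r)}$ for $t<s$ and $\hat p_s^{(r)}\le1$, we get
$$\alpha\sum_{t=r}^s\big(f_t(x_t)-f_t(x_t^{(r)})\big)\le2\ln T+(T-1)\ln\frac T{T-1}\le2\ln T+1.$$

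So the regret on any prefix of a lifetime is at most $R+(2\ln T+1)/\alpha$. By Claim 13, every interval is a disjoint union of at most $m$ such prefixes. □

## B Proofs for the applications

*Proof.* (Corollary 5) Here $R,V=\Theta(\lambda^2)$. In parts 1 and 2, apply Theorem 4 with $k=\Theta(S/\lambda^2)$, chosen so that the space is at most $S$. Together with Theorem 3(2), this gives
$$(1-o(1))\,\nu(S)R\le A(S)\le(1+o(1))\,\mu(k,T)R.$$

In part 1, $\nu(S)=\lceil1/\gamma\rceil$ for large $T$. For $m=\lceil1/\gamma\rceil$ we have $\binom{k+m}m\ge(k/m)^m=T^{\gamma m-o(1)}>T$, so $\mu(k,T)\le m$.

In part 2, $\nu(S)=(1+o(1))\log T/\log S$. The integer $m=\lceil\log T/\log(k/\lambda)\rceil$ has the same asymptotics and is at most $\lambda$. It satisfies $\binom{k+m}m>(k/\lambda)^m\ge T$, so again $\mu(k,T)\le m$.

In part 3, $\nu(S)\ge2$, and Theorem 3(2) applies. □

*Proof.* (Theorem 6) Take all bets, with $\delta=1$ and no write-offs. Claim 7 gives learnability. BH always has finite loss, because it keeps positive weight on cash. The proof of Theorem 4 treats each comparator separately, so it applies unchanged.

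For part 1, use Lemma 10 with $P=0$, $h=48k$ and $m=\mu(h,\lfloor T/n\rfloor)$. This is allowed because $V\le3n$. The regret is at least $\frac14mn\ln2\ge mR/5$, since $R\le0.73n$.

For part 2, use Lemma 11 with $P=0$ and with $\varepsilon$, $B$ and $m$ as in the proof of Theorem 3. Then (5) with $\delta=1$ is $(1-O(1/\lambda))mR$.

In both constructions the algorithm's expected loss before round $r$ is nonnegative, by (2). The same bounds therefore hold over the whole sequence against the strategy that holds cash before round $r$ and holds $u$ from then on. □
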